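\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\setenumerate[1]{label=(\roman*)}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Enc}{Enc}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand*{\Algorithm}[1]{\textsc{#1}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Rup}{\overline{\mathcal{R}}}
\newcommand{\Rlow}{\underline{\mathcal{R}}}
\newcommand{\tp}{^{\intercal}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
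\newtheorem{proposition}[theorem]{Proposition}

\title{Near-optimal regret for linear bandits can be PSPACE-hard \\
  even when linear optimization is easy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  For the linear bandit problem, we construct an explicit sequence of finite
  action sets in \(\R^{n}\) over which linear optimization takes
  \emph{polynomial time}, but near-optimal learning is
  \emph{\(\PSPACE\)-hard}. For polynomial time horizons \(T \geq n^{5}\), no
  forecaster computed by polynomial-size circuits has expected regret within a
  factor \(n^{1/20}\) of the minimax regret of these sets, unless \(\PSPACE\)
  has polynomial-size circuits. The implication holds relative to every oracle,
  including one that counts and samples actions. For a related family we show
  that approximating the value of the minimax regret at horizon \(n^{5}\)
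  within the same factor is \(\PSPACE\)-hard. Both results hold for oblivious
  and for adaptive adversaries.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We consider the linear bandit problem over a finite action set
\(A \subseteq \R^{n}\). In round \(t\) a forecaster plays \(x_{t} \in A\), an
adversary selects a loss vector \(L_{t}\), and only the number
\(L_{t}\tp x_{t}\) is shown to the forecaster. After \(T\) rounds the
forecaster is judged by its \emph{regret}
\[
  \sum_{t=1}^{T} L_{t}\tp x_{t} - \min_{x \in A} \sum_{t=1}^{T} L_{t}\tp x .
\]
Typically \(A\) is exponentially large, but there is a fast algorithm for
linear optimization over it.

\citet{BP2016} aimed at a forecaster for arbitrary polytopes that has optimal
high-probability regret and needs nothing besides such an algorithm. They
obtained regret \(O(T^{2/3})\), against the \(O(\sqrt{T})\) of the inefficient
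\Algorithm{GeometricHedge}. The gap in the exponent of \(T\) has since been
closed. What remains is the coefficient of \(\sqrt{T}\), whose optimal value
depends polynomially on the geometry of \(A\), and for which efficient
algorithms are being designed one family of action sets at a time. How hard is
it to learn optimally on a given set, once optimizing over it is easy?

The familiar computational obstacles are finding a good exploration
distribution and maintaining weights on exponentially many actions. These are
search and counting problems, so one might expect an oracle for \(\mathsf{NP}\)
or \(\#\mathsf{P}\) to be enough for optimal regret. In this work we show that
near-optimal regret can require the full power of polynomial space.

The actions of our sets encode transcripts of an interactive proof. The
adversary reveals a transcript one word at a time, and hides part of the next
word in a faint signal. A forecaster that can predict this part has little
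regret, while any other forecaster has to learn it from bandit feedback. The
hidden part serves two purposes: it asserts values of a \(\PSPACE\)-complete
function, and it is the verifier's challenge for all earlier assertions. An
unexpected value therefore moves a false assertion one step closer to
detection, and this can happen only a few times. So the transcripts are
predictable, but only by computing the function.

\subsection*{Related work}

Up to logarithms, the optimal regret on the worst action set is \(n \sqrt{T}\)
\citep{DHK2008,BCK2012}. It is \(\sqrt{n T}\) on the Euclidean ball, and
\citet{OShamir2015} showed that merely translating the ball raises it to
\(n \sqrt{T}\). For efficient algorithms with \(\sqrt{T}\) expected regret on
general sets see \citet{HK2016}, \citet{Ito2019} and \citet{Wei2026}.
High-probability bounds of order \(\sqrt{T}\) go back to \citet{Bartlett2008},
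and were made efficient by \citet{Lee2020} and \citet{ZL2022}. Sharper
efficient high-probability algorithms are known for paths \citep{Maiti2025},
\(m\)-sets \citep{BCC2026} and the ball \citep{Mayo2026}.

On the negative side, an optimization oracle does not suffice for efficient
learning with general experts \citep{HazanKoren2016}, and \citet{KP2026} give
robust bandit problems where planning is easy and learning is
\(\mathsf{NP}\)-hard. Closest in spirit to our work is \citet{Schaefer2000},
who proved that the exact optimal mistake bound of a concept class given by a
circuit is \(\PSPACE\)-complete. There the offline problem is already
\(\mathsf{NP}\)-hard. \citet{MR2017} prove inapproximability of the mistake
bound for explicitly listed classes, and point out that hardness of the value
does not exclude an efficient learner. We treat both the value and the
forecaster, with a polynomial gap and an easy offline problem.

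Our protocol builds on the proof of \(\mathsf{IP} = \PSPACE\)
\citep{LFKN1992,AShamir1992,Shen1992}, in the form used by \citet{TV2007}.
Merging claims along a line or curve is standard, see e.g.\ \citet{GKR2015},
and the analysis by short lists of bad challenges is that of round-by-round
soundness \citep{Canetti2019}. Our regret bound uses the optimistic correction
of \citet{Bartlett2008}, the truncation of \citet{Catoni2012}, and the
observation of \citet{BCK2012} that inner points of a ball leave room for
exploration.

\subsection*{Contribution}

We exhibit action sets with a deterministic polynomial-time linear optimization
algorithm for which the following hold.
\begin{enumerate}
\item \emph{Hardness of forecasting.}
  Fix a polynomial horizon \(T \geq n^{5}\) and any oracle \(\mathcal{O}\). If
  polynomial-size circuits with access to \(\mathcal{O}\) achieve expected
  regret at most \(n^{1/20}\) times the minimax regret, then
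  \[
    \PSPACE \subseteq \mathsf{P}^{\mathcal{O}}/\mathsf{poly},
  \]
  see Theorem~\ref{thm:main}. The action sets form one fixed sequence, so the
  forecaster may use any precomputed data of polynomial size, such as an
  optimal exploration distribution. It may also play inner points of the convex
  hull. For a \(\#\mathsf{P}\) oracle the conclusion would place \(\PSPACE\) in
  the counting hierarchy, as one could guess a circuit for the prover of an
  interactive proof.

\item \emph{Hardness of the minimax regret.}
  For a variant of the sets, approximating the minimax regret at horizon
  \(n^{5}\) within a factor \(n^{1/20}\) is \(\PSPACE\)-hard under
  deterministic reductions, see Theorem~\ref{thm:value}. Hence no parameter of
  action sets that is computable in the counting hierarchy determines the
  minimax regret up to logarithmic factors, unless that hierarchy equals
  \(\PSPACE\).
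\end{enumerate}
Our upper bounds on regret hold with high probability against adaptive
adversaries, and our lower bounds use oblivious ones. The comparison is always
with the minimax regret of the given set, so there is no conflict with
efficient algorithms for the worst-case rate.

\subsection*{Outline}

Section~\ref{sec:preliminaries} fixes the model and collects three known
ingredients. In Section~\ref{sec:forecasting} we construct the action sets and
prove hardness of forecasting, and in Section~\ref{sec:value} we adapt the
argument to the minimax value. Appendix~\ref{sec:exp} analyzes a version of
\Algorithm{EXP} with several learning rates.
Appendices~\ref{sec:arithmetization} and~\ref{sec:ball} prove two of the
ingredients in the form we need.

\section{Preliminaries}
\label{sec:preliminaries}

Let \(A \subseteq \mathbb{Q}^{n}\) be finite and \(P \coloneqq \conv A\). Loss
vectors must satisfy \(\abs{L_{t}\tp x} \leq 1\) for all \(x \in A\), and the
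forecaster observes \(\ell_{t} \coloneqq L_{t}\tp x_{t}\). An \emph{oblivious}
adversary fixes all \(L_{t}\) in advance, possibly at random. An
\emph{adaptive} one chooses \(L_{t}\) knowing \(x_{1}, \dots, x_{t-1}\). We
write \(\Rup_{T}(A)\) for the minimax expected regret against adaptive
adversaries. We write \(\Rlow_{T}(A)\) for the minimax expected regret against
oblivious adversaries when all of \(P\) may be played. Thus
\(\Rlow_{T}(A) \leq \Rup_{T}(A)\), and the other two combinations lie in
between.

A forecaster has \emph{size \(Q\) relative to a language \(\mathcal{O}\)} if
each \(x_{t}\) is computed by a Boolean circuit of size at most \(Q\), which
may contain \(\mathcal{O}\)-gates. The inputs of the circuit are a random
string common to all rounds and the numbers
\(\lfloor 2^{Q} \ell_{t'} \rfloor\) for \(t' < t\). Every randomized algorithm
with running time and advice polynomial in \(n\) and \(T\) has polynomial size.
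All our actions have first coordinate \(1\), so every sequence of observations
in \([-1,1]\) can occur.

We use three ingredients. The first is the arithmetization of polynomial space.
We represent \(\F \coloneqq \F_{2^{D}}\) in a basis
\(1, \omega, \dots, \omega^{D-1}\), which can be constructed in deterministic
polynomial time \citep{Shoup1990}. For \(r = \sum_{a} r_{a} \omega^{a}\) let
\(\tilde{r} \in \{\pm 1\}^{D}\) have coordinates \((-1)^{r_{a}}\).

\begin{proposition}
  \label{prop:arith}
  Let \(b\) be the indicator function of a language in \(\PSPACE\). There is a
  polynomial \(\Delta = \Delta(s) \geq s\) with the following property. For
  every \(s\) and every power of two \(D\), there are multivariate polynomials
  \(g_{0}, \dots, g_{d}\) over \(\F\) of total degree at most \(\Delta\), with
  \(1 \leq d \leq \Delta + \log_{2} D\), such that
  \begin{align}
    \label{eq:recursion}
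    g_{i}(u) &= \Phi_{i}\bigl(u, g_{i-1}(u^{0}), g_{i-1}(u^{1})\bigr)
    && \text{for } 1 \leq i \leq d \text{ and all } u, \\
    \label{eq:top}
    g_{d}(z_{0}, \dots, z_{D-1}) &= \sum_{a=0}^{D-1} b(z_{a}) \, \omega^{a}
    && \text{for all } z_{a} \in \{0,1\}^{s}.
  \end{align}
  Here \(g_{0}\), the \(\Phi_{i}\), and the map
  \((i, u) \mapsto (u^{0}, u^{1})\) are computable in time polynomial in \(s\)
  and \(D\).
\end{proposition}

The second is an asymptotically good code \citep{Justesen1972}. For an absolute
rational constant \(0 < \rho \leq 1/4\), strings of any given length can be
encoded by a map \(\Enc\) into \(\{\pm 1\}^{M}\), with \(M\) at most a constant
times that length, so that encoding and correcting up to \(\rho M\) errors take
polynomial time. Distinct codewords then differ in more than \(2 \rho M\)
positions.

The third is a polyhedral substitute for the Euclidean unit ball
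\(\mathbb{B} \subseteq \R^{D}\).

\begin{proposition}
  \label{prop:ball}
  For all positive integers \(D\) and \(k\) there is a finite set
  \(S \subseteq \mathbb{Q}^{D}\) with
  \(\mathbb{B} \subseteq \conv S \subseteq (1 + 2^{-k}) \mathbb{B}\), over which
  linear optimization takes time polynomial in \(D\), \(k\) and the encoding
  length of the objective.
\end{proposition}

Finally, \(K_{m} \coloneqq \{\pm e_{1}, \dots, \pm e_{m}\}\) is the vertex set
of the \(\ell_{1}\)-ball, and we call multiples of its elements \emph{spikes}.
The \(O\)-notation hides absolute constants only.

\section{Hardness of near-optimal forecasting}
\label{sec:forecasting}

Fix a \(\PSPACE\)-complete language with indicator \(b\), and a sufficiently
large input length \(s\). Let \(k\) be the least power of \(4\) with
\(k \geq (2 \Delta)^{100}\), and put
\[
  \kappa \coloneqq k^{1/100}, \qquad
  D \coloneqq k^{7}, \qquad
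  R \coloneqq 2 \sqrt{D} .
\]
Then \(\sqrt{D}\) is an integer, and \(s, \Delta, d \leq \kappa\).

We first describe the protocol. A \emph{word}
\(w = (r, \pi_{1}, \dots, \pi_{d}, Z)\) consists of a \emph{challenge}
\(r \in \F\), univariate polynomials \(\pi_{i}\) over \(\F\) of degree at most
\(2 k \Delta\), and a tuple \(Z\) of \(D\) strings from \(\{0,1\}^{s}\). A
\emph{transcript} is a sequence of at most \(k\) words
\(w_{j} = (r_{j}, \pi_{j,1}, \dots, \pi_{j,d}, Z_{j})\). A \emph{claim} of
level \(i\) is a pair \((u, v)\), and it is \emph{true} if \(g_{i}(u) = v\).
Algorithm~\ref{alg:verify} defines the \emph{valid} transcripts. It runs in
polynomial time, and every prefix of a valid transcript is valid. It is
essential that claims are never discarded: the challenges are not random, and a
false claim must survive badly chosen ones.

\begin{algorithm}
  \caption{Validity of a transcript}
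  \label{alg:verify}
  \begin{algorithmic}[1]
    \REQUIRE transcript \(w_{1}, w_{2}, \dots\), fixed distinct nodes
      \(t_{1}^{0}, t_{1}^{1}, \dots, t_{k}^{0}, t_{k}^{1} \in \F\)
    \FOR{each word \(w_{j}\) in order}
      \IF{\(j = 1\)}
        \STATE Reject unless \(r_{1} = 0\).
      \ELSE
        \STATE\label{line:top} Add the claim \((Z_{j-1}, r_{j})\) to level
          \(d\).
        \STATE Add the claim \((\chi_{j-1,i}(r_{j}), \pi_{j-1,i}(r_{j}))\) to
          level \(i-1\), for \(i = 1, \dots, d\).
      \ENDIF
      \STATE Reject if a claim of level \(0\) is false.
      \FOR{\(i = 1\) \TO \(d\)}
        \STATE Let \((u_{h}, v_{h})\), \(1 \leq h < j\), be all claims of level
          \(i\).
        \STATE \(\chi_{j,i} \leftarrow\) the curve of least degree with
          \(\chi_{j,i}(t_{h}^{0}) = u_{h}^{0}\) and
          \(\chi_{j,i}(t_{h}^{1}) = u_{h}^{1}\) for all \(h\)
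          \COMMENT{zero if \(j = 1\)}
        \STATE\label{line:check} Reject unless
          \(v_{h} = \Phi_{i}(u_{h}, \pi_{j,i}(t_{h}^{0}),
          \pi_{j,i}(t_{h}^{1}))\) for all \(h\).
      \ENDFOR
    \ENDFOR
    \STATE Accept.
  \end{algorithmic}
\end{algorithm}

We turn to the actions. A word has between \(k D\) and \(O(\kappa^{2} k D)\)
bits. Let \(M\) be the length of its encoding. Actions have the form
\(x = (1, y_{1}, m_{1}, \dots, y_{k}, m_{k})\) with \(y_{j} \in \R^{D}\) and
\(m_{j} \in \R^{M}\), and we call \((y_{j}, m_{j})\) the \(j\)-th \emph{stage}.
The dimension \(n = 1 + k (D + M)\) satisfies
\begin{equation}
  \label{eq:dimension}
  k^{9} \leq n \leq O(\kappa^{2} k^{9}) .
\end{equation}
A word \(w\) with challenge \(r\) is stored in a stage as
\([w] \coloneqq (\tilde{r} / \sqrt{D}, \Enc(w))\). Put
\(\lambda_{j} \coloneqq 1 + \rho (k - j) / (2 k^{2})\). For
\(1 \leq j \leq k\) and a valid transcript of length \(j - 1\) define
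\begin{equation}
  \label{eq:exit}
  E(w_{1}, \dots, w_{j-1}) \coloneqq
  \{(1, [w_{1}], \dots, [w_{j-1}])\}
  \times \bigl( S \times (1 - \rho) M K_{M} \bigr)
  \times \bigl( \lambda_{j} R K_{D} \times \lambda_{j} M K_{M} \bigr)^{k-j} .
\end{equation}
We say that its elements \emph{exit} at stage \(j\). The action set
\(A = A_{s}\) is the union of all these sets. Every action determines its
transcript. We will repeatedly use that
\begin{equation}
  \label{eq:nested}
  \text{an action exiting after stage } j \text{ has} \quad
  \norm{y_{i}}_{1} \leq \lambda_{j+1} R
  \quad \text{and} \quad
  \norm{m_{i}}_{1} \leq \lambda_{j+1} M
  \quad \text{for all } i .
\end{equation}

\begin{theorem}[Near-optimal forecasting is \(\PSPACE\)-hard]
  \label{thm:main}
  The sets \(A_{s}\) have the following properties.
  \begin{enumerate}
  \item\label{item:LP} \emph{Optimization.}
    One deterministic algorithm optimizes rational linear objectives over all
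    \(A_{s}\) exactly, in polynomial time.
  \item\label{item:upper} \emph{Regret bound.}
    For \(n \leq T \leq 2^{k}\) and \(0 < \delta < 1\) there is a forecaster
    playing in \(A_{s}\) whose regret against any adaptive adversary is, with
    probability at least \(1 - \delta\),
    \[
      O\left( \kappa D \sqrt{T} \ln^{3/2} \frac{T}{\delta} \right) .
    \]
  \item\label{item:hard} \emph{Complexity.}
    Let \(\mathcal{O}\) be a language and let \(T = T(s) \geq n^{5}\) be
    polynomially bounded. Suppose that for all large \(s\) a forecaster of
    polynomial size relative to \(\mathcal{O}\), playing in \(\conv A_{s}\),
    has expected regret at most \(n^{1/20} \, \Rup_{T}(A_{s})\) against every
    oblivious adversary. Then
    \(\PSPACE \subseteq \mathsf{P}^{\mathcal{O}}/\mathsf{poly}\).
  \end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

We prove the three parts in order. Part~\ref{item:LP} holds because a word is
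useful only if it can be decoded from the objective.

\begin{lemma}
  \label{lem:LP}
  A rational linear objective \(c\) can be maximized over \(A\) in polynomial
  time.
\end{lemma}
\begin{proof}
Let \(c_{j}\) be the part of \(c\) in the block \(m_{j}\). Take an optimal
action \(x\) with a shortest transcript, and let \(w_{j}\) be one of its words.
Suppose that
\(c_{j}\tp \Enc(w_{j}) \leq (1 - \rho) M \norm{c_{j}}_{\infty}\). Then
\(E(w_{1}, \dots, w_{j-1})\) contains an action that is at least as good as
\(x\) in every block. This holds in \(y_{j}\) because
\(\mathbb{B} \subseteq \conv S\), in \(m_{j}\) by assumption, and in the later
blocks by \eqref{eq:nested}. That contradicts the choice of \(x\).

Hence \(\Enc(w_{j})\) agrees with the sign of \(c_{j}\) in more than
\((1 - \rho) M\) positions, and decoding this sign vector yields \(w_{j}\). So
we decode the signs of \(c_{1}, \dots, c_{k-1}\), optimize over the product
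\eqref{eq:exit} for every valid prefix of the result, and return the best
action found.
\end{proof}

Next we analyze the protocol. Call a transcript \emph{honest} if
\(r_{1} = 0\) and always \(r_{j+1} = g_{d}(Z_{j})\) and
\(\pi_{j,i} = g_{i-1} \circ \chi_{j,i}\). The curves have degree less than
\(2 k\), so these polynomials obey the degree bound. All claims of an honest
transcript are true, and it is valid by \eqref{eq:recursion}. Every choice of
\(Z_{1}, \dots, Z_{k}\) determines an honest transcript, in which \(r_{j}\) and
the \(\pi_{j,i}\) depend only on \(Z_{1}, \dots, Z_{j-1}\).

The \emph{list} of a valid transcript \(w_{1}, \dots, w_{j}\) consists of
\(g_{d}(Z_{j})\) and the roots of all nonzero polynomials among the
\(\pi_{j,i} - g_{i-1} \circ \chi_{j,i}\). The list of the empty transcript is
\(\{0\}\). A list has at most \(1 + 2 k \Delta d \leq k^{2}\) elements. A word
is a \emph{surprise} if its challenge is not in the list of the preceding
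words.

\begin{lemma}
  \label{lem:surprise}
  A valid transcript contains at most \(d\) surprises.
\end{lemma}
\begin{proof}
Let \(\iota\) be the lowest level containing a false claim, with
\(\iota = d + 1\) if there is none. It starts at \(d + 1\), never increases,
and is at least \(1\) by validity. We show that a surprise \(w_{j+1}\)
decreases it.

If \(\iota = d + 1\) after \(w_{j}\), then the new claim of level \(d\) is
false, as \(r_{j+1} \neq g_{d}(Z_{j})\). Otherwise a false claim of level
\(\iota\) passed the test in Line~\ref{line:check}, so
\(\pi_{j,\iota} \neq g_{\iota-1} \circ \chi_{j,\iota}\) by
\eqref{eq:recursion}. Since \(r_{j+1}\) is not a root of the difference, the
new claim of level \(\iota - 1\) is false.
\end{proof}

For the regret bound we replace \(S\) in \eqref{eq:exit} by a \(1/T\)-net of
\(\mathbb{B}\) with at most \((3 T)^{D}\) points, and call the resulting union
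\(X \subseteq P\). For each set \eqref{eq:exit}, the polytope \(P\) contains a
translate of \(\mathbb{B}\) in the block \(y_{j}\), so loss vectors have
Euclidean norm at most \(1\) there. As \(T \leq 2^{k}\), the regret against
\(A\) exceeds the regret against \(X\) by at most \(2\).

We describe a point \(x \in X\) at three resolutions.
\begin{enumerate}[label=(\arabic*)]
\item \(\phi_{1}(x)\) is the \emph{spike part} of \(x\): if \(x\) exits at
  stage \(j\), we set all coordinates up to and including \(y_{j}\) to zero.
  It determines \(j\).
\item \(\phi_{2}(x)\) consists of \(\phi_{1}(x)\), the net point \(y_{j}\),
  and one entry for every word. For a surprise the entry is the challenge
  itself, and otherwise it is the position of the challenge in the list.
\item \(\phi_{3}(x) \coloneqq x\).
\end{enumerate}
By Lemma~\ref{lem:surprise} there are at most \(k (k^{2} + 1)^{k} 2^{d D}\)
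sequences of entries. Therefore \(\phi_{i}\) takes at most \(e^{H_{i}}\)
values, where
\begin{equation}
  \label{eq:entropies}
  H_{1} = O(k \ln T), \qquad
  H_{2} = O(\kappa D \ln T), \qquad
  H_{3} = O(n \ln T) .
\end{equation}

The next lemma shows that the finer resolutions can be estimated with smaller
variance. We need a small amount of explicit exploration. Let \(\mu\) be a
distribution on the actions exiting at stage \(1\) under which the blocks are
independent, all spikes are uniform, and \(y_{1}\) arises by decomposing a
uniform element of \(K_{D}\) into points of \(S\). Its second moment matrix
satisfies \(J \succeq I / D\). For a distribution \(p\) on \(X\) put
\begin{equation}
  \label{eq:increments}
  v_{i} \coloneqq \E_{p}[x \mid \phi_{i}] - \E_{p}[x \mid \phi_{i-1}],
  \qquad i = 1, 2, 3,
\end{equation}
where \(\phi_{0}\) is constant.

\begin{lemma}[Exploration with a prescribed mean]
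  \label{lem:explore}
  For every distribution \(p\) with full support on \(X\) there is a
  distribution \(q\) on \(A\) with the same mean, such that
  \(C \coloneqq (1 - 1/T) \E_{q}[x x\tp] + J / T\) satisfies
  \(\E_{p}[v_{i}\tp C^{-1} v_{i}] \leq \Gamma_{i}\) with
  \[
    \Gamma_{1} = 8 n, \qquad
    \Gamma_{2} = O(D \ln^{2} T), \qquad
    \Gamma_{3} = O(k^{5}) .
  \]
\end{lemma}
\begin{proof}
Let \(\bar{x}\) be the mean of \(p\). Call a positive semi-definite matrix
\emph{attainable} if it is dominated by the covariance matrix of a distribution
on \(P\) with mean \(\bar{x}\). Such a distribution can be moved to \(A\), as
decomposing points into actions keeps the mean and increases the covariance.
The attainable matrices form a convex set containing \(0\) and \(\Cov(p)\).
Moreover, suppose that \(\bar{x}\) is a convex combination of points of \(P\),
one of which has weight \(\alpha\) and is the mean of a distribution on \(P\)
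with covariance \(\Sigma\). Then \(\alpha \Sigma\) is attainable.

\emph{A reference transcript.}
Choose words \(\hat{w}_{1}, \hat{w}_{2}, \dots\) greedily for as long as
possible: \(\hat{w}_{j}\) is a most probable \(j\)-th word among the points
whose transcript begins with \(\hat{w}_{1}, \dots, \hat{w}_{j-1}\). Let
\(P_{j} \coloneqq \conv E(\hat{w}_{1}, \dots, \hat{w}_{j-1})\), which is a
product over the blocks. Every \(x \in X\) \emph{leaves} the reference at a
first stage \(j(x)\), where it either exits or \emph{deviates} by using another
word. Let \(\varepsilon_{j}\) be the probability of deviating at stage \(j\).

We define measures \(\nu_{j}' \leq \nu_{j} \leq p\). The measure \(\nu_{j}'\)
contains all the mass deviating at stage \(j\). It also contains mass
\(\varepsilon_{j}\) of the points that follow the reference through
\(\hat{w}_{j}\), or all of their mass if there is less. By the greedy choice,
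no \(j\)-th word carries more than half of \(\nu_{j}'\). The measure
\(\nu_{j}\) additionally contains the mass leaving by an exit at stage \(j\).

\emph{Exploration from deviations.}
Suppose \(\varepsilon_{j} > 0\). A distribution with all probabilities at most
\(1/2\) is a mixture of uniform distributions on pairs. Hence, by the distance
of the code, the barycenter of \(\nu_{j}'\) has
\(\norm{m_{j}}_{1} \leq (1 - 2 \rho) M\). It also has
\(y_{j} \in \mathbb{B}\), and it satisfies the bounds in \eqref{eq:nested}.
For \(\gamma \coloneqq \rho / (4 k^{2})\) we have
\[
  1 - 2 \rho \leq (1 - \gamma)(1 - \rho)
  \qquad \text{and} \qquad
  \lambda_{j+1} \leq (1 - \gamma) \lambda_{j} .
\]
So the barycenter equals \((1 - \gamma) x' + \gamma x''\) with
\(x', x'' \in P_{j}\), where \(x''\) vanishes after the block \(y_{j}\). We
replace these zero blocks by independent uniform spikes. Let \(\Sigma_{j}\) be
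diagonal, with entries \(M / 2\) in the blocks \(m_{i}\) for \(i \geq j\),
entries \(1\) in the blocks \(y_{i}\) for \(i > j\), and zeros elsewhere. We
have shown that
\begin{equation}
  \label{eq:att-tail}
  \gamma \varepsilon_{j} \Sigma_{j} \quad \text{is attainable.}
\end{equation}

\emph{Exploration from curvature.}
Let \(\alpha_{j}\) be the mass of \(\nu_{j}\) and \(\bar{x}_{j}\) its
barycenter, which lies in \(P_{j}\) by the previous step. Let \(\bar{y}_{j}\)
be the block \(y_{j}\) of \(\bar{x}_{j}\), and let \(\sigma_{j}^{2}\) be the
mean of \(\norm{y_{j} - \bar{y}_{j}}_{2}^{2}\) under \(\nu_{j} / \alpha_{j}\).
As \(y_{j} \in \mathbb{B}\) on the support of \(\nu_{j}\), we get
\[
  \norm{\bar{y}_{j}}_{2} \leq \sqrt{1 - \sigma_{j}^{2}}
  \leq 1 - \sigma_{j}^{2} / 2 .
\]
Thus \(\bar{y}_{j}\) is a convex combination of a point of \(\mathbb{B}\) and
the origin, the latter with weight \(\sigma_{j}^{2} / 2\). Replace the origin
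by a uniform element of \(K_{D}\). With \(I_{j}\) the projection onto the block
\(y_{j}\), this shows that
\begin{equation}
  \label{eq:att-own}
  \frac{\alpha_{j} \sigma_{j}^{2}}{2 D} I_{j} \quad \text{is attainable.}
\end{equation}

If some \(i < j\) has \(\alpha_{i} \geq \alpha_{j} / 2\), we can do better.
Since \((\nu_{i} + \nu_{j}) / 2 \leq p\), we may write \(\bar{x}\) as a convex
combination giving weight \(\alpha_{i} / 2\) to \(\bar{x}_{i}\) and weight
\(\alpha_{j} / 2\) to \(\bar{x}_{j}\). Split off the weight
\(\beta \coloneqq \alpha_{j} \sigma_{j}^{2} / (8 R) \leq \alpha_{i} / 2\) from
\(\bar{x}_{i}\), and in this part replace the block \(y_{j}\) by a uniform
element of \(\lambda_{i} R K_{D}\). The old value \(u\) of the block has
\(\norm{u}_{2} \leq 2 R\). To restore the mean, add \(2 \beta u / \alpha_{j}\)
to \(\bar{y}_{j}\). This vector has norm at most \(\sigma_{j}^{2} / 2\), so
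\(\bar{x}_{j}\) stays in \(P_{j}\). Hence
\begin{equation}
  \label{eq:att-spike}
  \frac{R \alpha_{j} \sigma_{j}^{2}}{8 D} I_{j} \quad \text{is attainable.}
\end{equation}

\emph{The choice of \(q\).}
Call a stage \emph{light} if \(\alpha_{j} \leq 1 / (k T)\). Call it a
\emph{record} if it is not light and \(\alpha_{j} > 2 \alpha_{i}\) for all
\(i < j\). There are at most \(h \coloneqq 1 + \log_{2} (k T)\) records, and
\eqref{eq:att-spike} applies to every stage that is neither light nor a record.
Give weight \(1/4\) to \(\Cov(p)\), weight \(1 / (4 h)\) to \eqref{eq:att-own}
for each record, and weight \(1 / (4 k)\) to each available instance of
\eqref{eq:att-tail} and \eqref{eq:att-spike}. Let \(q\) attain the weighted
sum. Then \(C\) dominates half of this sum, and \(C \succeq I / (D T)\).

Write \(\norm{v}_{*}^{2} \coloneqq v\tp C^{-1} v\). Recall that
\(C \succeq \Sigma\) implies \(\norm{v}_{*}^{2} \leq v\tp \Sigma^{+} v\) for
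\(v\) in the range of \(\Sigma\). Let \(\psi(x)\) be the vector equal to
\(y_{j} - \bar{y}_{j}\) in the block \(y_{j}\) for \(j = j(x)\), and zero
elsewhere. Summing over the light stages, the records and the remaining stages
gives
\begin{equation}
  \label{eq:ball-variance}
  \E_{p} \norm{\psi(x)}_{*}^{2}
  \leq k \cdot \frac{D}{k} + h \cdot 16 h D + k \cdot \frac{64 k D}{R}
  = O(D \ln^{2} T) .
\end{equation}

Call a vector \emph{\(j\)-small} if it vanishes up to and including the block
\(y_{j}\), and all its blocks satisfy \(\norm{y_{i}}_{2} \leq 2\) and
\(\norm{m_{i}}_{\infty} \leq 2\). Such a vector has
\(v\tp \Sigma_{j}^{+} v \leq 12 k\), and so
\(\norm{v}_{*}^{2} \leq 96 k^{2} / (\gamma \varepsilon_{j})\). Let \(\zeta(x)\)
be this bound for \(j = j(x)\) if \(x\) deviates, and
\(\zeta(x) \coloneqq 0\) otherwise. Then
\begin{equation}
  \label{eq:tail-variance}
  \E_{p} \zeta(x) \leq 96 k^{3} / \gamma = O(k^{5}) .
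\end{equation}

\emph{The three variances.}
From \(C \succeq \Cov(p) / 8\) we get
\(\E \norm{v_{1}}_{*}^{2} \leq \E \norm{x - \bar{x}}_{*}^{2} \leq 8 n\).

For \(v_{3}\), draw \(x\) and \(x'\) from \(p\) with a common value of
\(\phi_{2}\), and independently given that value. Then
\(\E \norm{v_{3}}_{*}^{2} = \E \norm{x - x'}_{*}^{2} / 2\). If \(x \neq x'\),
let \(j\) be the first position where their words differ. The preceding words
have the same list, so the two \(j\)-th challenges are equal. The spike parts
are also equal, hence \(x - x'\) is \(j\)-small. One of the two points deviates
at a stage \(i \leq j\), and \(j\)-small vectors are \(i\)-small. Therefore
\(\norm{x - x'}_{*}^{2} \leq \zeta(x) + \zeta(x')\), and
\eqref{eq:tail-variance} gives \(\Gamma_{3}\).

For \(v_{2}\), let \(\Pi\) be the \(\norm{\cdot}_{*}\)-orthogonal projection
onto the span of the at most \(k\) vectors
\[
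  f_{j} \coloneqq
  (1, [\hat{w}_{1}], \dots, [\hat{w}_{j-1}], \bar{y}_{j}, 0, \dots, 0) .
\]
The vector \(x - \phi_{1}(x) - f_{j(x)} - \psi(x)\) is zero if \(x\) leaves by
an exit, and it is \(j(x)\)-small if \(x\) deviates. Now
\(\E \norm{v_{2}}_{*}^{2}\) is at most the mean squared distance from \(x\) to
any function of \(\phi_{1}(x)\). We take the function
\(\bar{x} + (I - \Pi)(\phi_{1}(x) - \bar{x})\) and obtain
\[
  \E \norm{v_{2}}_{*}^{2}
  \leq \E \norm{\Pi (x - \bar{x})}_{*}^{2}
  + \E \norm{(I - \Pi)(x - \phi_{1}(x))}_{*}^{2}
  \leq 8 k + 2 \E \norm{\psi(x)}_{*}^{2} + 2 \E \zeta(x) .
\]
By \eqref{eq:ball-variance} and \eqref{eq:tail-variance} this is
\(O(D \ln^{2} T)\).
\end{proof}

By Lemma~\ref{lem:explore} and Proposition~\ref{prop:exp}, with probability at
least \(1 - \delta\) the regret against \(X\) is
\(O\bigl(\sum_{i} \sqrt{\Gamma_{i} T (H_{i} + \ln (1 / \delta))}\bigr)\). By
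\eqref{eq:entropies} this is at most
\[
  O\left( \sqrt{n k} + \sqrt{\kappa} D + \sqrt{k^{5} n} \right)
  \sqrt{T} \ln^{3/2} \frac{T}{\delta} .
\]
As \(k^{5} n = O(\kappa^{2} D^{2})\) by \eqref{eq:dimension},
part~\ref{item:upper} follows.

We come to the lower bound. Let \(T \geq n^{5}\),
\(\tau \coloneqq \lfloor T / k \rfloor\) and
\(\sigma \coloneqq 1 / (4 \sqrt{\ln T})\). Let \(\vartheta\) be the largest
power of two not exceeding \(\sigma \sqrt{D / \tau} / 200\). Then
\(\tau \geq k^{44}\) and \(\vartheta \leq k^{-18}\). Given a valid transcript
\(w_{1}, \dots, w_{k}\), the adversary plays \emph{phases}
\(j = 2, \dots, k\) of \(\tau\) rounds each, followed by zero losses. In phase
\(j\) the loss is
\begin{equation}
  \label{eq:loss}
  L_{t}\tp x \coloneqq
  \xi_{t} - \frac{F_{j}(x)}{8 k} - \vartheta \, \tilde{r}_{j}\tp y_{j},
  \qquad
  F_{j}(x) \coloneqq \frac{1}{M} \sum_{i < j} \Enc(w_{i})\tp m_{i},
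\end{equation}
where the \(\xi_{t}\) are independent centered Gaussians of variance
\(\sigma^{2}\). On \(P\) we have \(\abs{F_{j}} \leq 2 k\) and
\(\norm{y_{j}}_{1} \leq 2 R\). So the losses become admissible when the
\(\xi_{t}\) are clipped to \([-1/2, 1/2]\), and clipping changes the sequence
with probability at most \(2 / T\). We analyze the unclipped sequence, letting
the forecaster play a fixed action once it has seen a value outside \([-1,1]\).

A round of phase \(j\) is \emph{near} if the played point has
\(\norm{y_{j}}_{2} \leq 3\), and \emph{far} otherwise. Let \(Y_{j}\) be the sum
of the played blocks \(y_{j}\) over the near rounds, divided by \(\tau\). The
forecaster's \emph{guess} \(G_{j,a}\) is \(\sqrt{D} \, Y_{j,a} / 9\), clipped
to \([-1,1]\). The \emph{\((j,a)\)-masked run} uses the same losses up to the
end of phase \(j\), except that \(\tilde{r}_{j,a}\) is replaced by \(0\) in
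\eqref{eq:loss}.

\begin{lemma}
  \label{lem:guess}
  There is an absolute constant \(c > 0\) with the following property. Suppose
  that a forecaster playing in \(P\) has expected regret at most
  \(c D \sqrt{k T / \ln T}\) against every oblivious adversary. Then for every
  distribution on valid transcripts of length \(k\) there are \(j\) and \(a\)
  with \(\E [\tilde{r}_{j,a} G_{j,a}] \geq 1 / 30\) in the \((j,a)\)-masked
  run.
\end{lemma}
\begin{proof}
Take \(x^{*} \in \conv E(w_{1}, \dots, w_{k-1})\) with
\(y_{k} = \tilde{r}_{k} / \sqrt{D}\). In every phase it has
\(F_{j}(x^{*}) = j - 1\) and \(\tilde{r}_{j}\tp y_{j} = \sqrt{D}\).

An action whose transcript begins with \(w_{1}, \dots, w_{j-1}\) has
\(F_{j} = j - 1\) and \(\norm{y_{j}}_{2} \leq 2\). Any other action loses at
least \(\rho\) in \(F_{j}\) at the first stage where it exits or uses another
word. Its long spikes regain at most \(k (\lambda_{1} - 1) \leq \rho / 2\), so
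it has \(F_{j} \leq j - 1 - \rho / 2\). A point of \(P\) with
\(\norm{y_{j}}_{2} > 3\) puts weight at least \(1 / (2 R)\) on actions of the
second kind. Hence the regret against \(x^{*}\) in a far round is at least
\[
  \frac{\rho}{32 k R} + \vartheta \sqrt{D} - 2 R \vartheta
  \geq \frac{\rho}{64 k R} + \vartheta \sqrt{D} .
\]
In a near round it is at least
\(\vartheta (\sqrt{D} - \tilde{r}_{j}\tp y_{j})\). Let \(N_{j}\) be the number
of far rounds, and put
\(U \coloneqq \vartheta \tau \sqrt{D} \geq \sigma D \sqrt{\tau} / 400\). The
regret against \(x^{*}\) in phase \(j\) is at least
\begin{equation}
  \label{eq:phase}
  \frac{\rho N_{j}}{64 k R}
  + U \left( 1 - \frac{\tilde{r}_{j}\tp Y_{j}}{\sqrt{D}} \right) .
\end{equation}

Omitting the clipping increases the expected regret by at most \(4\). For small
\(c\) it is therefore at most \((k - 1) U / 4\), and in some phase \(j\) the
expectation of \eqref{eq:phase} is at most \(U / 4\). As
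\(\norm{Y_{j}}_{2} \leq 3\), we conclude for large \(k\) that
\begin{equation}
  \label{eq:good-phase}
  \E \frac{\tilde{r}_{j}\tp Y_{j}}{\sqrt{D}} \geq \frac{3}{4}
  \qquad \text{and} \qquad
  \E N_{j} \leq \frac{144 k R U}{\rho} \leq \frac{\tau}{4 R^{2}} .
\end{equation}
Clipping a number \(v\) to \([-9, 9]\) changes it by at most \(v^{2} / 36\),
and the numbers \(\sqrt{D} \, Y_{j,a}\) have mean square at most \(9\). Thus in
the unmasked run
\[
  \frac{1}{D} \sum_{a} \E [\tilde{r}_{j,a} G_{j,a}]
  \geq \frac{1}{9} \left( \frac{3}{4} - \frac{1}{4} \right) = \frac{1}{18} .
\]

Let \(\mathbb{P}\) be the joint law of the transcript and the forecaster's view
up to the end of phase \(j\), and let \(\mathbb{P}_{a}\) be the same law in the
\((j,a)\)-masked run. Masking shifts the mean of an observation by
\(\vartheta\) times the \(a\)-th coordinate of the played block \(y_{j}\), up
to sign. By the chain rule and \eqref{eq:good-phase},
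\[
  \sum_{a} \KL(\mathbb{P}, \mathbb{P}_{a})
  \leq \frac{\vartheta^{2}}{2 \sigma^{2}} (9 \tau + 4 R^{2} \E N_{j})
  \leq \frac{5 \vartheta^{2} \tau}{\sigma^{2}}
  \leq \frac{D}{8000} .
\]
By the inequalities of Pinsker and Jensen, the total variation distance between
\(\mathbb{P}\) and \(\mathbb{P}_{a}\) is less than \(0.008\) on average over
\(a\). So for some \(a\) the masked correlation is at least
\(1/18 - 0.016 > 1/30\).
\end{proof}

It remains to turn the guesses into a circuit. By part~\ref{item:upper} with
\(\delta = 1 / T\) and by \eqref{eq:dimension},
\[
  n^{1/20} \, \Rup_{T}(A) = O\bigl( k^{0.461} D \sqrt{T} \ln^{3/2} T \bigr) .
\]
As \(T\) is polynomially bounded, the forecaster of part~\ref{item:hard}
satisfies the hypothesis of Lemma~\ref{lem:guess} for large \(s\).

Let \(\nu\) be any distribution on \(\{0,1\}^{s}\). Draw all strings in
\(Z_{1}, \dots, Z_{k}\) independently from \(\nu\), and apply
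Lemma~\ref{lem:guess} to the honest transcript. Let \(z\) be the string with
index \(a\) in \(Z_{j-1}\), so that \(\tilde{r}_{j,a} = (-1)^{b(z)}\) by
\eqref{eq:top}. The masked run depends on \(z\) only through its occurrence in
the word \(w_{j-1}\). Indeed, the earlier words, the rest of \(w_{j-1}\), the
other coordinates of \(\tilde{r}_{j}\), the noise and the forecaster's random
string are jointly independent of \(z\).

If the forecaster has size \(Q\), truncate the noise to
\(Q + \lceil 3 \log_{2} T \rceil\) binary digits. The noise \(\xi_{t}\) is
independent of \(x_{t}\) and has density at most \(1 / \sigma\), so with
probability \(1 - O(1 / T)\) all \(\abs{\xi_{t}}\) are at most \(1/2\) and no
digit read by the forecaster changes. Output a random sign whose mean is
\(G_{j,a}\) up to an error \(1 / T\). Now fix everything that is independent of
\(z\) to its best value. The result is a deterministic circuit with
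\(\mathcal{O}\)-gates whose correlation with \((-1)^{b(z)}\) under \(\nu\) is
at least \(1 / 40\). It only encodes \(w_{j-1}\) and simulates the run, so its
size is bounded by a polynomial in \(s\) that does not depend on \(\nu\).

We finish with the usual boosting argument \citep[cf.][]{Freund1995}. By the
minimax theorem, some distribution on circuits of this size has correlation at
least \(1 / 40\) on every input. By Hoeffding's inequality and the union bound,
the majority of \(O(s)\) samples from it is correct on all \(2^{s}\) inputs
with positive probability. So our \(\PSPACE\)-complete language lies in
\(\mathsf{P}^{\mathcal{O}}/\mathsf{poly}\), which proves part~\ref{item:hard}
and Theorem~\ref{thm:main}.

\section{Hardness of approximating the minimax regret}
\label{sec:value}

In this section we change one line of the protocol, so that the minimax regret
itself reveals the value of \(b\). For \(z \in \{0,1\}^{s}\), let
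Line~\ref{line:top} of Algorithm~\ref{alg:verify} always add the claim
\[
  \bigl( (z, \dots, z), \; 1 + \omega + \dots + \omega^{D-1} \bigr),
\]
which by \eqref{eq:top} is true exactly if \(b(z) = 1\). Let
\(A_{z} \subseteq \mathbb{Q}^{n}\) be the union of the sets \eqref{eq:exit} for
this notion of validity.

\begin{theorem}
  \label{thm:value}
  Given \(z\), linear optimization over \(A_{z}\) takes deterministic
  polynomial time. Put \(T \coloneqq n^{5}\) and
  \(\theta \coloneqq k^{1/40} D \sqrt{T}\). For all sufficiently long \(z\),
  \[
    \Rup_{T}(A_{z}) \leq \theta \quad \text{if } b(z) = 0,
    \qquad \text{and} \qquad
    \Rlow_{T}(A_{z}) > n^{1/20} \theta \quad \text{if } b(z) = 1 .
  \]
  In particular, approximating \(\Rup_{T}(A_{z})\) or \(\Rlow_{T}(A_{z})\)
  within a factor \(n^{1/20}\) is \(\PSPACE\)-hard.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:LP}, \ref{lem:explore} and~\ref{lem:guess} use only that
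validity is decidable in polynomial time and inherited by prefixes, so they
remain true.

Let \(b(z) = 0\). Every claim of level \(d\) is false, and the proof of
Lemma~\ref{lem:surprise} goes through. Hence so does the proof of
Theorem~\ref{thm:main}\ref{item:upper}, and
\(\Rup_{T}(A_{z}) = O(\kappa D \sqrt{T} \ln^{3/2} T)\), which is at most
\(\theta\).

Let \(b(z) = 1\). Put \(r_{1} = 0\), draw \(r_{2}, \dots, r_{k}\) independently
and uniformly from \(\F\), let all \(Z_{j}\) be zero, and put
\(\pi_{j,i} \coloneqq g_{i-1} \circ \chi_{j,i}\). All claims are true, so the
transcript is valid. The sign \(\tilde{r}_{j,a}\) is uniform, and it is
independent of the earlier words and the other coordinates of
\(\tilde{r}_{j}\). Hence it is uncorrelated with the guess in the
\((j,a)\)-masked run, for every forecaster. Lemma~\ref{lem:guess} now gives
\(\Rlow_{T}(A_{z}) \geq c D \sqrt{k T / \ln T}\), whereas
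\(n^{1/20} \theta = O(k^{0.476} D \sqrt{T})\) by \eqref{eq:dimension}.
\end{proof}

\section{Concluding remarks}
\label{sec:concluding-remarks}

We have not optimized the exponent \(1/20\). Our action sets are built for the
purpose. They are not \(0/1\) sets, and we know no small extended formulation
for their convex hulls, so the results say nothing about a particular family
such as matchings. It is open whether \(\PSPACE\)-hardness persists under
either of these two restrictions.

The reduction in Theorem~\ref{thm:main} is non-uniform, since it stores part of
an honest transcript as advice. We also do not know a matching upper bound,
that is, whether polynomial space suffices for near-minimax forecasting on
every action set with efficient linear optimization.

\appendix

\section{\Algorithm{EXP} with several learning rates}
\label{sec:exp}

Let \(X \subseteq P\) be finite. Let \(\phi_{1}, \phi_{2}, \phi_{3}\) be maps
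on \(X\) such that \(\phi_{1}\) is a function of \(\phi_{2}\) and \(\phi_{3}\)
is the identity. Assume that \(\phi_{i}\) takes at most \(e^{H_{i}}\) values,
with \(H_{i} \geq 1\). Let \(\mu\) be a distribution on \(A\) with invertible
second moment matrix \(J\), and define the \(v_{i}\) by \eqref{eq:increments}.

\begin{proposition}
  \label{prop:exp}
  Let \(\Gamma_{1}, \Gamma_{2}, \Gamma_{3} \geq 1\). Suppose that for every
  \(p\) with full support on \(X\) there is a distribution \(q\) on \(A\) with
  the same mean, such that \(C = (1 - 1/T) \E_{q}[x x\tp] + J / T\) satisfies
  \(\E_{p}[v_{i}\tp C^{-1} v_{i}] \leq \Gamma_{i}\) for \(i = 1, 2, 3\). Then
  for every \(0 < \delta < 1\) there is a forecaster which, against any
  adaptive adversary, achieves with probability at least \(1 - \delta\)
  \[
    \max_{x \in X} \sum_{t=1}^{T} L_{t}\tp (x_{t} - x)
    = O\left( \sum_{i=1}^{3}
      \sqrt{\Gamma_{i} T \left( H_{i} + \ln \frac{1}{\delta} \right)}
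    \right) .
  \]
\end{proposition}
\begin{proof}
Put \(\Lambda \coloneqq \ln (7 / \delta)\) and
\(\eta_{i} \coloneqq \sqrt{(H_{i} + \Lambda) / (\Gamma_{i} T)}\). We may assume
\(\eta_{i} \leq 1/6\), as the bound is trivial otherwise. Let \(p^{i}\) denote
the law of \(\phi_{i}\) under \(p\), and consider the Bregman divergence
\[
  B(p, p') \coloneqq \sum_{i} \KL(p^{i}, p'^{\,i}) / \eta_{i} .
\]
Let \(p_{1}\) be the average of three distributions, the \(i\)-th of which
makes \(\phi_{i}\) uniform on its range.

In round \(t\) take \(q\), \(C\) and the \(v_{i}\) belonging to \(p_{t}\), and
sample \(x_{t}\) from \((1 - 1/T) q + \mu / T\). Define the following functions
of \(\phi_{i}\):
\[
  z_{t,i} \coloneqq - L_{t}\tp v_{i}, \qquad
  \hat{z}_{t,i} \coloneqq - \ell_{t} \, x_{t}\tp C^{-1} v_{i}, \qquad
  V_{t,i} \coloneqq v_{i}\tp C^{-1} v_{i} .
\]
Dropping the indices, set
\[
  W \coloneqq
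  \begin{cases}
    \eta^{-1} \ln (1 + \eta \hat{z} + \eta^{2} \hat{z}^{2}) + \eta V
    & \text{if } \eta V \leq 2, \\
    2 & \text{otherwise.}
  \end{cases}
\]
Let \(p_{t+1}\) maximize \(\sum_{i} \E_{p} W_{t,i} - B(p, p_{t})\) over the
distributions on \(X\). It has full support, because \(\phi_{3}\) is the
identity.

Let \(\E_{t}\) denote expectation given the past and \(L_{t}\). We have
\(\E_{t} \hat{z} = z\) and \(z^{2} \leq \E_{t} \hat{z}^{2} \leq V\). Also
\(\abs{z} \leq 2\), since \(v_{i}\) is a difference of two points of \(P\). We
claim that
\begin{equation}
  \label{eq:mgf}
  \E_{t} e^{\eta (z - W)} \leq 1
  \qquad \text{and} \qquad
  \E_{t} e^{\eta W} \leq 1 + \eta z + 7 \eta^{2} V .
\end{equation}
If \(\eta V > 2\), the first inequality is clear, and the second follows from
\(e^{2 \eta} \leq 1 + 3 \eta \leq 1 + \eta z + 5 \eta\). Now let
\(\eta V \leq 2\). From \((1 + u + u^{2})^{-1} \leq 1 - u + u^{2}\) we get
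\[
  \E_{t} e^{\eta (z - W)}
  \leq e^{\eta z - \eta^{2} V} (1 - \eta z + \eta^{2} V) \leq 1 .
\]
Similarly \(\E_{t} e^{\eta W} \leq e^{u}\) for
\(u \coloneqq \eta z + 2 \eta^{2} V\). Here \(\abs{u} \leq 1\) and
\(u^{2} \leq 2 \eta^{2} V + 8 \eta^{4} V^{2} \leq 5 \eta^{2} V\), so
\(e^{u} \leq 1 + u + u^{2}\) proves \eqref{eq:mgf}.

The three-point identity for Bregman divergences gives, for \(x \in X\) with
point mass \(\delta_{x}\),
\[
  \sum_{i} W_{t,i}(x)
  \leq B(\delta_{x}, p_{t}) - B(\delta_{x}, p_{t+1})
  + \sum_{i} \E_{p_{t+1}} W_{t,i} - B(p_{t+1}, p_{t}) .
\]
We bound the last two terms by maximizing over each law \(p^{i}\) separately.
Summing over \(t\) then yields
\begin{equation}
  \label{eq:OMD}
  \sum_{t} \sum_{i} W_{t,i}(x)
  \leq \sum_{i} \frac{1}{\eta_{i}} \left( H_{i} + \ln 3
    + \sum_{t} \ln \E_{p_{t}} e^{\eta_{i} W_{t,i}} \right) .
\end{equation}

Note that \(\E_{p_{t}} z_{t,i} = 0\) and
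\(\E_{p_{t}} V_{t,i} \leq \Gamma_{i}\). We apply Markov's inequality to the
supermartingales given by \eqref{eq:mgf}, in the first case with a union bound
over the values of \(\phi_{i}\). For every \(i\), each of the statements
\[
  \sum_{t} (z_{t,i}(x) - W_{t,i}(x)) \leq \frac{H_{i} + \Lambda}{\eta_{i}}
  \quad \text{for all } x,
  \qquad \qquad
  \sum_{t} \ln \E_{p_{t}} e^{\eta_{i} W_{t,i}}
  \leq 7 \eta_{i}^{2} \Gamma_{i} T + \Lambda
\]
fails with probability at most \(\delta / 7\). Let \(\bar{x}_{t}\) be the mean
of \(p_{t}\), so that \(\sum_{i} z_{t,i}(x) = L_{t}\tp (\bar{x}_{t} - x)\). By
the Azuma--Hoeffding inequality,
\(\sum_{t} L_{t}\tp (x_{t} - \bar{x}_{t}) \leq 2 + \sqrt{2 T \Lambda}\) except
with probability \(\delta / 7\). Adding these seven estimates to \eqref{eq:OMD}
proves the claim.
\end{proof}

\section{Arithmetization of polynomial space}
\label{sec:arithmetization}

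\begin{proof}[Proof of Proposition~\ref{prop:arith}]
By \citet{SM1973}, in time polynomial in \(s\) one can write \(b(z)\) for
\(z \in \{0,1\}^{s}\) as a prenex quantified Boolean formula with free
variables \(z\). Let \(m\) be its total number of variables, at least one of
which is quantified. Let \(g_{0}\) arise from the quantifier-free part by
writing negation as \(1 - f\) and conjunction as a product. Its degree is at
most the size of the formula.

Following \citet{Shen1992}, we eliminate the quantifiers from the inside out.
For a variable \(u\), let \(g|_{0}\) and \(g|_{1}\) be obtained by substituting
\(0\) and \(1\) for it. A universal quantifier replaces \(g\) by
\(g|_{0} \, g|_{1}\), and an existential one replaces it by
\(1 - (1 - g|_{0})(1 - g|_{1})\). Before each quantifier we replace \(g\) by
\((1 - u) g|_{0} + u g|_{1}\) for every variable \(u\) in turn. These
linearizations keep the values at Boolean points and do not increase the total
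degree, and after them a quantifier produces degree at most \(2 m\). Every step
has the form \eqref{eq:recursion}. After at most \(m (m + 1)\) steps we reach a
polynomial \(f_{0}\) in \(z\) alone that equals \(b\) on \(\{0,1\}^{s}\).

Finally we append the \(\log_{2} D\) polynomials
\(f_{i+1}(Z, Z') \coloneqq f_{i}(Z) + \omega^{2^{i}} f_{i}(Z')\). They have the
form \eqref{eq:recursion} and no larger degree, and the last one satisfies
\eqref{eq:top}.
\end{proof}

\section{A polyhedral ball}
\label{sec:ball}

As in \citet{BN2001}, we build the ball from planar polygons.

\begin{proof}[Proof of Proposition~\ref{prop:ball}]
Let \(N \coloneqq 2^{k} D\), and let \(H\) consist of the points
\[
  \left( \frac{1 - t^{2}}{1 + t^{2}}, \frac{2 t}{1 + t^{2}} \right),
  \qquad t = \frac{i}{N}, \quad i = -N, \dots, N .
\]
They lie on the right half of the unit circle, and consecutive angles differ by
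at most \(2 / N\). Define subsets of the unit spheres by
\(S_{1} \coloneqq \{\pm 1\}\) and
\(S_{i+1} \coloneqq \{(\alpha y, \beta) : y \in S_{i}, \,
(\alpha, \beta) \in H\}\). Their support functions \(h_{i}\) are nonnegative
and satisfy
\[
  h_{i+1}(c, c')
  = \max_{(\alpha, \beta) \in H} \bigl( \alpha h_{i}(c) + \beta c' \bigr)
  \geq \cos (1 / N) \sqrt{h_{i}(c)^{2} + c'^{2}} .
\]
Hence
\(h_{D}(c) \geq (1 - D / (2 N^{2})) \norm{c}_{2}
\geq \norm{c}_{2} / (1 + 2^{-k})\), and
\(S \coloneqq (1 + 2^{-k}) S_{D}\) satisfies the required inclusions. Unless it
vanishes, the objective in the recursion is strictly unimodal along the half
circle, so binary search maximizes it over \(H\) with \(O(\log N)\)
comparisons. All numbers that occur have polynomial encoding length.
\end{proof}

\end{document}
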